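\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Basis-exchange Uniform Sampling from Zonotopes and Zonoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
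We sample the uniform distribution on a zonotope in $\R^d$ to total variation error $\epsilon$ in $\tO(N+d^\omega)$ exact real operations. Here $N$ is the number of nonzero entries of the generator matrix and $\omega$ is the matrix multiplication exponent. The bound involves no warm start, rounding or condition number, and up to logarithms it is no larger than the known bounds for one membership test. The sampler runs the basis-exchange walk on the generators and turns the last basis into a point by a closed formula, which we prove for every zonoid. An arbitrary zonoid is sampled with $\cO(d\log(d/\epsilon))$ draws from reweightings of a generating measure and $d+1$ lexicographic linear optimizations. We derive running times for Minkowski sums of ellipsoids, and we approximate the volume of a zonotope in $\tO(N+d^{\omega+1}/\epsilon^2)$ operations. If a zonotope is available only through a linear optimization oracle, then $d$ queries suffice up to factors logarithmic in $d/\epsilon$, in the number of generators and in two given nondegeneracy parameters. For large $d$, at least $d-1$ queries are necessary in the worst case.
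\end{abstract}

\section{Introduction}

Drawing a uniform point from a convex body $K\subseteq\R^d$ is the basic step of volume computation and high-dimensional integration. Since the work of Dyer, Frieze and Kannan \cite{DFK}, the standard method has been a random walk inside $K$, such as the ball walk \cite{KLS}, hit-and-run \cite{Lov} or In-and-Out \cite{KVZ}. The cost is usually counted in membership queries. For a nearly isotropic body, $\tO(d^2)$ queries suffice from a warm start \cite{KVZ} and $\tO(d^{5/2})$ suffice without one \cite{KV}. Bringing a body to that position takes $\tO(d^3)$ queries, which is optimal \cite{LPST}. Sampling itself needs nearly $d^2$ queries \cite{Vem}.

Dang and Liang \cite{DL} asked what sampling can gain from the stronger oracles of convex optimization. They implemented the proximal sampler of \cite{LST} with a projection oracle and with a separation oracle, and they left the reduction of its quadratic dimension dependence open. Their benchmark is the zonotope, or $Z$-polytope, $K=V[-1,1]^m$. On this body membership, separation and projection are all linear or quadratic programs, so every step of their sampler solves such a program. There is a fourth standard oracle, linear optimization, and on a zonotope it costs only two matrix-vector products. This raises two questions. Can a zonotope be sampled without solving any of those programs? And how many linear optimizations does a sample take?

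\textbf{Our contributions.} We answer both questions with a sampler that never walks inside $K$. Its state is a basis of $\R^d$ made of generators of $K$. A step exchanges one generator, and a closed formula converts the final basis into a point. The construction applies to all \emph{zonoids}, the limits of zonotopes. These include Minkowski sums of ellipsoids and linear images of $\ell_p$ balls with $p\ge2$. The results below are in a model of exact real arithmetic, with sampling error $\epsilon$ in total variation.

\begin{itemize}
\item \textbf{Generator-oracle-based sampler.} Section~\ref{sec:general} treats an arbitrary full-dimensional zonoid. We assume an oracle that, given $a$, draws a generator $v$ with weight proportional to $|\inner{a}{v}|$. By Theorem~\ref{thm:general}, a sample takes $d+\lceil 2d\log(d/\epsilon)\rceil$ calls to it and $d+1$ lexicographic linear optimizations. No geometric parameter of $K$ enters the bound.

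\item \textbf{Sketch-based sampler.} Section~\ref{sec:sketch} treats explicit input. For a zonotope whose generator matrix has $N$ nonzero entries, Theorem~\ref{thm:time} gives a sample in
\begin{equation}\label{eq:main}
\tO(N+d^\omega)
\end{equation}
operations. For a Minkowski sum of ellipsoids, each described by at most $s$ nonzero entries, the bound is $\tO(N+d^\omega+ds)$. Theorem~\ref{thm:volume} approximates the volume to relative error $\epsilon$ in $\tO(N+(d^{\omega+1}+d^2s)/\epsilon^2)$ operations, where $s\le d$ for a zonotope.

\item \textbf{Optimization-oracle-based sampler.} In Section~\ref{sec:lmo}, the generators of a zonotope are hidden and only linear optimization is available. If there are $m$ integer generators with entries of magnitude at most $W$, for known $m$ and $W$, then $\cO(d\log^2(dmW/\epsilon))$ queries suffice. Theorem~\ref{thm:lmo} proves this in a form that allows real generators of arbitrary lengths. In that form the dependence on $d$ is optimal up to logarithms (Theorem~\ref{thm:lower}).
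\end{itemize}

\paragraph*{Comparison to prior works.}
The samplers of \cite{KVZ,DL,LPST} and the practical methods of \cite{CEF} solve a convex program at every step on a zonotope. The fastest linear programming methods take about $md+d^{5/2}$ operations \cite{BLL} or, for the current value of $\omega$, about $m^\omega$ operations \cite{CLS}, with logarithmic dependence on accuracy and conditioning. Thus \eqref{eq:main} fits, up to logarithms, within the budget of one step of those samplers. In the optimization-oracle model, the general reduction spends $\tO(d)$ queries on each separation query \cite{LSV}. Theorem~\ref{thm:lmo} produces a whole sample at that price.

The walk that we use is known. Shephard \cite{She} tiled a zonotope by parallelotopes indexed by the bases of its generator matrix, with volumes proportional to absolute determinants. This determinant law is strongly log-concave, so its basis-exchange walk mixes in $\cO(d\log(d/\epsilon))$ steps \cite{ALOV,CGM,ALOVV}. These results already approximate the volume of a zonotope in polynomial time; see also \cite{AD}. Computing it exactly is \#P-hard \cite{DGH}. Gautier, Bardenet and Valko \cite{GBV} used the tiling in the opposite direction, sampling bases by hit-and-run in the zonotope.

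Combining the walk with the tiling would sample an explicit zonotope in $\tO(dN+d^3)$ operations. We have not seen this stated, but it is a short step from known results and we regard it as the bound to beat. It needs a finite, visible list of generators. Our formula (Lemma~\ref{lem:flag}) removes that need, which gives the results for zonoids and for oracle access. To reach \eqref{eq:main}, we show that an exchange can be simulated without reading the generator matrix again. The tools borrowed for this are credited where they are used. None of our theorems improves the sampling of general convex bodies.

\section{Preliminaries}

\subsection{Notation, definitions, and assumptions}

We write $\norm{\cdot}$ for the Euclidean norm, $B^n$ for the unit ball of $\R^n$, and $e_1,\dots,e_d$ for the coordinate vectors. Throughout, $d\ge2$ and $0<\epsilon\le1/2$. In our theorems, $\tO$ hides a fixed power of $\log(dm/\epsilon)$, where $m$ is the number of summands of $K$.

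\textbf{Model of computation.} Arithmetic, comparisons, square roots, exponentials, logarithms, and draws of uniform or Gaussian variables are exact and have unit cost. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence inverted \cite{BH}, in $\cO(n^\omega)$ operations. One may take $\omega=2.38$. A sampler that meets an undefined operation or a declared failure stops and outputs $0$.

\textbf{Divergences.} We use the Kullback--Leibler divergence $\KL$ and the total variation distance $\TV$. Pinsker's inequality reads $\TV\le\sqrt{\KL/2}$.

\textbf{Zonoids.} Let $\mu$ be a finite Borel measure on $\R^d$ with a finite first moment. The zonoid generated by $\mu$ and its support function are
\[
Z(\mu)=\Big\{\int t(v)\,v\,\mu(\D v):|t|\le1\Big\},\qquad h(a)=\int|\inner{a}{v}|\,\mu(\D v).
\]
The set $Z(\mu)$ is compact, convex and symmetric, and $Z(\mu+\mu')=Z(\mu)+Z(\mu')$. It is a zonotope if $\mu$ has finite support. Writing $U$ for the matrix with columns $u_1,\dots,u_d$, we have the classical formula \cite{She,Vit}
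\begin{equation}\label{eq:vol}
\vol(Z(\mu))=\frac{2^d}{d!}\int|\det U|\,\mu^{\otimes d}(\D U).
\end{equation}
A generator may carry a label that names its summand. Formally $\mu$ then lives on the product of $\R^d$ and a finite set, and no proof changes.

\textbf{Oracles.} Given $a\ne0$, a \emph{generator oracle} draws $v$ from $|\inner{a}{v}|\mu(\D v)/h(a)$ and returns a nonzero multiple of it. An \emph{optimization oracle} returns a maximizer of $\inner{a}{\cdot}$ over $K$. A \emph{lexicographic optimization} takes an ordered basis of linear functionals. It maximizes the first over $K$, then the second over the set of maximizers, and so on.

\textbf{Assumptions.} Condition (A1) holds throughout. Conditions (A2) and (A3) describe two kinds of input and are assumed only where stated.
\begin{itemize}
\item[(A1)] $K=Z(\mu)$ has nonempty interior. Its uniform distribution is denoted by $\pi$.
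\item[(A2)] $K=\sum_{j=1}^mV_jB^{n_j}$, where the matrices $V_j\in\R^{d\times n_j}$ have no zero columns and are given as lists of nonzero entries. They have $N$ such entries in total and at most $s$ each. Zonotopes are the case $n_j=1$, with $s\le d$.
\item[(A3)] $K=\sum_j[-v_j,v_j]$ has at most $m$ generators, with directions $\hat v_j=v_j/\norm{v_j}$. The sine of the angle between any two of them is at least $\Delta\in(0,1]$. Every nonzero minor, of any size, of the matrix with columns $\hat v_j$ has magnitude at least $2^{-L}$, where $L\ge1$. The algorithm knows only $d,m,\Delta,L$ and has an optimization oracle.
\end{itemize}
After parallel generators are merged, every zonotope satisfies the geometric conditions in (A3) for some $\Delta$ and $L$. For integer generators with entries of magnitude at most $W$, nonzero minors are at least $1$ in magnitude before normalization. One may then take $\Delta=1/(dW^2)$ and $L=d\log_2(\sqrt dW)$.

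\subsection{The basis-exchange walk}

The \emph{basis law} of $\mu$ is the probability measure
\[
\beta(\D U)\propto|\det U|\,\mu^{\otimes d}(\D U).
\]
For an invertible $U$, let $a_1,\dots,a_d$ be the rows of $U^{-1}$. An \emph{exchange at position $i$} replaces $u_i$ by the answer of the generator oracle to $a_i$. Substituting $v$ for $u_i$ multiplies the determinant by $\inner{a_i}{v}$. Hence the new matrix is almost surely invertible, and the exchange redraws $u_i$ from its conditional law under $\beta$.

Rescaling the columns only rescales the rows $a_i$, which does not affect the law of the later generators. In the analysis we therefore assume that the oracle returns $v$ itself.

A law on matrices is \emph{exchangeable} if it is invariant under permutations of the columns. For finitely many generators, the next lemma is a case of a theorem of Cryan, Guo and Mousa \cite{CGM}. Appendix~\ref{app:tech} derives it for every $\mu$ from the Brunn--Minkowski inequality, following their argument and that of \cite{AJKPV}.

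\begin{lemma}\label{lem:contract}
Let $\nu$ be exchangeable with $\KL(\nu\|\beta)<\infty$, and let $\nu'$ be the law after an exchange at a uniformly random position. Then $\nu'$ is exchangeable and $\KL(\nu'\|\beta)\le(1-1/d)\,\KL(\nu\|\beta)$.
\end{lemma}

\section{Generator oracle-based exchange sampling}\label{sec:general}

This section turns the walk into a sampler for $\pi$. An invertible $U$ defines the subspaces $E_k=\operatorname{span}(u_1,\dots,u_k)$, with $E_0=\{0\}$. A vector $v$ lies in $E_k\setminus E_{k-1}$ exactly when $k$ is the largest index with $\inner{a_k}{v}\neq0$. We collect the generators at each level into one vector:
\begin{equation}\label{eq:ck}
c_k=c_k(U,\mu)=\int_{E_k\setminus E_{k-1}}\sgn(\inner{a_k}{v})\,v\,\mu(\D v),\qquad k=1,\dots,d.
\end{equation}
Let $\tau=(\tau_1,\dots,\tau_d)$ be $d$ independent uniform variables on $[-1,1]$, sorted so that $|\tau_1|\le\dots\le|\tau_d|$.

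\begin{algorithm}[H]
\caption{Exchange sampler for the uniform distribution on a zonoid}\label{alg:main}
\begin{algorithmic}
\State 1. Start from $U=I_d$ and exchange at positions $1,2,\dots,d$ in this order.
\State 2. Exchange at $T=\lceil2d\log(d/\epsilon)\rceil$ independent uniformly random positions. Then permute the columns of $U$ uniformly at random.
\State 3. Draw $\tau$ independently and output $X=\sum_{k=1}^d\tau_kc_k$.
\end{algorithmic}
\end{algorithm}

Rescaling the columns changes each $c_k$ by at most a sign. The signs of the $\tau_k$ are independent and uniform, so this does not affect the law of $X$.

\begin{remark}\label{rem:lex}
Step 3 needs no integration. For $\sigma\in\{\pm1\}^d$, the lexicographic maximizer of $(\sigma_da_d,\dots,\sigma_1a_1)$ over $K$ is $\sum_k\sigma_kc_k$. Indeed, maximizing the first functional over the points $\int t(v)v\,\mu(\D v)$ forces $t(v)=\sigma_d\sgn\inner{a_d}{v}$ almost everywhere outside $E_{d-1}$, and it leaves $t$ free on $E_{d-1}$. The other levels follow in turn. The point $\tau\in[-1,1]^d$ is a convex combination of $d+1$ sign vectors, found by sorting its coordinates. Thus $X$ is the same convex combination of $d+1$ lexicographic maximizers. In particular $X\in K$.
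\end{remark}

The following lemma is the heart of the paper. For a zonotope it parametrizes the barycentric subdivision. Unlike a tiling by parallelotopes, it remains meaningful for every generating measure. The passage to the limit uses the law of large numbers in the manner of Vitale \cite{Vit}.

\begin{lemma}\label{lem:flag}
If $U\sim\beta$ and $\tau$ is independent of $U$, then $\sum_k\tau_kc_k$ has law $\pi$.
\end{lemma}

\begin{proof}
We prove that, in every dimension $d\ge1$, for every $\mu$ and every continuous $\varphi$,
\begin{equation}\label{eq:flag}
\int_{Z(\mu)}\varphi(x)\,\D x=\frac{2^d}{d!}\int|\det U|\ \E_\tau\,\varphi\Big(\sum_k\tau_kc_k(U,\mu)\Big)\,\mu^{\otimes d}(\D U).
\end{equation}
Singular matrices contribute zero. Dividing by the case $\varphi=1$ gives the lemma. If the support of $\mu$ does not span $\R^d$, both sides vanish, so we assume that it does.

\textbf{Step 1: finite support.} We use induction on $d$. For $d=1$ we have $Z(\mu)=[-|c_1|,|c_1|]$ with $|c_1|=\int|v|\,\mu(\D v)$, and \eqref{eq:flag} is immediate.

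Let $d\ge2$. For a unit vector $n$ and $H=n^\perp$, the face of $Z(\mu)$ in direction $n$ is $c_H+Z(\mu|_H)$, where $c_H=\int_{\R^d\setminus H}\sgn(\inner{n}{v})\,v\,\mu(\D v)$. It is a facet exactly when the generators in $H$ span $H$. Each such $H$ gives two opposite facets, whose affine hulls are at distance $h(n)$ from the origin. Splitting $Z(\mu)$ into cones over its facets yields
\begin{equation}\label{eq:cones}
\int_{Z(\mu)}\varphi=\sum_H\sum_{\sigma=\pm1}h(n)\int_0^1r^{d-1}\int_{Z(\mu|_H)}\varphi\big(r(\sigma c_H+y)\big)\,\D y\,\D r.
\end{equation}
Apply the induction hypothesis in the Euclidean space $H$. The innermost integral becomes
\[
\frac{2^{d-1}}{(d-1)!}\int_{H^{d-1}}|{\det}_H(u_1,\dots,u_{d-1})|\ \E_{\tau'}\,\varphi\Big(\sigma rc_H+\sum_{k<d}r\tau_k'c_k\Big)\,\D\mu^{\otimes(d-1)},
\]
where $\tau'$ is the analogue of $\tau$ in dimension $d-1$.

Suppose that $u_1,\dots,u_{d-1}$ span $H$, and complete them by any $u_d\notin H$. The restrictions of $a_1,\dots,a_{d-1}$ to $H$ form the dual basis there. Hence $c_1,\dots,c_{d-1}$ are the same whether computed in $H$ or in $\R^d$, and $c_d=\pm c_H$. Moreover,
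\[
h(n)\,|{\det}_H(u_1,\dots,u_{d-1})|=\int|\det U|\,\mu(\D u_d).
\]
Finally, $\sum_\sigma\int_0^1r^{d-1}(\cdot)\,\D r$ is $2/d$ times the expectation over a uniform sign $\sigma$ and an independent $r$ with density $dr^{d-1}$. Under that law, $(r\tau',\sigma r)$ is distributed as $\tau$. Every invertible $U$ with columns in the support of $\mu$ arises from exactly one $H$, namely $E_{d-1}$. Thus \eqref{eq:cones} equals the right side of \eqref{eq:flag}.

\textbf{Step 2: general measures.} Neither side of \eqref{eq:flag} changes if $\mu$ is replaced by the image of $\norm{v}\mu(\D v)$ under $v\mapsto v/\norm{v}$. After a dilation, we may therefore assume that $\mu$ is a probability measure on the unit sphere. Let $v_1,v_2,\dots$ be independent with law $\mu$, and let $\mu_n$ be the empirical measure of the first $n$. We apply Step 1 to $\mu_n$ and take expectations.

The support functions of $Z(\mu_n)$ are $1$-Lipschitz, and almost surely they converge to $h$ on a countable dense set. So $Z(\mu_n)\to Z(\mu)$ in Hausdorff distance. All these bodies lie in $B^d$, and the left side converges to $\int_{Z(\mu)}\varphi$.

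On the right side, tuples with a repeated index contribute zero. By symmetry, with $U=(v_1,\dots,v_d)$, the expectation equals
\[
\frac{2^d}{d!}\cdot\frac{n(n-1)\cdots(n-d+1)}{n^d}\ \E\Big[|\det U|\,\varphi\Big(\sum_k\tau_kc_k(U,\mu_n)\Big)\Big].
\]
Given $U$, the strong law of large numbers shows that $c_k(U,\mu_n)\to c_k(U,\mu)$ almost surely. Bounded convergence gives \eqref{eq:flag}.
\end{proof}

Next we show that Step 1 of Algorithm~\ref{alg:main} erases the conditioning of the input. A similar factorial bound holds for the adaptive sampling of Deshpande and Vempala \cite{DV}.

\begin{lemma}\label{lem:sweep}
Let $\nu_0$ be the law of $U$ after Step 1, and let $b_k$ be the $k$-th query made in that step. Put $Q_0=\{x:|\inner{b_k}{x}|\le h(b_k)\text{ for all }k\}$. Then $Q_0$ is a parallelotope containing $K$, and
\[
\frac{\D\nu_0}{\D\beta}\le d!,\qquad \E\,\vol(Q_0)\le d!\,\vol(K).
\]
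\end{lemma}

\begin{proof}
The vector $b_k$ is row $k$ of the inverse of $(u_1,\dots,u_{k-1},e_k,\dots,e_d)$. So the matrix $B$ with rows $b_k$ is lower triangular with unit diagonal, and $BU$ is upper triangular. It follows that $\prod_k|\inner{b_k}{u_k}|=|\det U|$ and $\vol(Q_0)=2^d\prod_kh(b_k)$. The inclusion $K\subseteq Q_0$ holds by the definition of $h$.

On the set of matrices that Step 1 can produce, $\nu_0$ has density $\prod_k|\inner{b_k}{u_k}|/h(b_k)$ with respect to $\mu^{\otimes d}$. By \eqref{eq:vol}, on this set
\[
\frac{\D\nu_0}{\D\beta}=\frac{d!\,\vol(K)}{\vol(Q_0)}\le d!.
\]
The last claim follows from $\E_{\nu_0}[(\D\nu_0/\D\beta)^{-1}]\le1$.
\end{proof}

\begin{theorem}\label{thm:general}
Assume (A1). Algorithm~\ref{alg:main} makes $d+\lceil2d\log(d/\epsilon)\rceil$ calls to the generator oracle and $d+1$ lexicographic optimizations. The law $\nu$ of its final basis and the law $\hat\pi$ of its output satisfy
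\[
\KL(\hat\pi\|\pi)\le\KL(\nu\|\beta)\le\epsilon^2/2.
\]
In particular $\TV(\hat\pi,\pi)\le\epsilon/2$.
\end{theorem}

\begin{proof}
An exchange at a uniform position commutes in law with permutations of the columns. So the permutation in Step 2 may be moved to the start of that step. The walk then starts from an exchangeable law whose density is at most $d!$, by Lemma~\ref{lem:sweep}. Its divergence from $\beta$ is at most $\log d!\le d^2/2$. Lemma~\ref{lem:contract} gives $\KL(\nu\|\beta)\le e^{-T/d}d^2/2\le\epsilon^2/2$. By Lemma~\ref{lem:flag}, Step 3 is a Markov kernel that maps $\beta$ to $\pi$, so it does not increase the divergence. Remark~\ref{rem:lex} gives the number of optimizations.
\end{proof}

\section{Sketch-based exchange sampling}\label{sec:sketch}

In this section we assume (A2). With $g_j$ a standard Gaussian vector in $\R^{n_j}$, a generating measure and the support function of $K$ are
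\[
\mu=\sqrt{\pi/2}\,\sum_{j}\operatorname{Law}(V_jg_j),\qquad h(a)=\sum_j\norm{V_j^\top a}.
\]
The generator oracle must choose $j$ with probability $p_j=\norm{V_j^\top a}/h(a)$. Computing these probabilities reads the whole input, and updating $U^{-1}$ costs another $d^2$ operations. We avoid paying either cost at every exchange.

For the first cost, we combine three devices: Indyk's Cauchy sketch \cite{Ind}, descent in a tree of partial sums as in \cite{GKMV}, and the rejection correction of \cite{JVV}. The correction matters for a second reason. It makes the answers independent of the sketch, so that one sketch can serve all the adaptive queries of the walk.

Suppose that $n$ calls are to be simulated with total error $\delta\in(0,1)$. Arrange $[m]=\{1,\dots,m\}$ as the leaves of a binary tree of depth at most $\ell$, where $1\le\ell=\cO(\log 2m)$. Identify each node with its set $S$ of leaves. Let $R$ be the least odd integer that is at least $13\ell^2\log(8mn/\delta)$. For $r\le R$ and $j\le m$, draw independent vectors $C_j^r\in\R^{n_j}$, each a standard Gaussian vector divided by an independent standard Gaussian scalar. Store the sparse vectors $y_S^r$ below, and estimate $h_S(a)=\sum_{j\in S}\norm{V_j^\top a}$ by $\hat h_S(a)$:
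\[
y_S^r=\sum_{j\in S}V_jC_j^r,\qquad \hat h_S(a)=\operatorname*{median}_{r\le R}|\inner{a}{y_S^r}|.
\]

\begin{algorithm}[H]
\caption{Sketch-based implementation of the generator oracle}\label{alg:sketch}
\begin{algorithmic}
\State 1. Descend from the root to a leaf $j$, choosing each child $S$ with probability proportional to $\hat h_S(a)$. Let $\hat p_j$ be the product of the probabilities of the choices made.
\State 2. Accept $j$ with probability $\min\{1,\norm{V_j^\top a}/(e^3\,\hat h_{[m]}(a)\,\hat p_j)\}$. Otherwise return to Step 1. Declare failure after $\lceil e^4\log(2n/\delta)\rceil$ rejections.
\State 3. Put $b=V_j^\top a/\norm{V_j^\top a}$. Draw a standard Gaussian $g\in\R^{n_j}$, and let $\zeta$ be the length of a planar standard Gaussian vector times a uniform sign. Return $V_j(g-\inner{b}{g}b+\zeta b)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sketch}
Consider a procedure that makes at most $n$ adaptive calls to the generator oracle and sees only the answers and their labels. Replacing the oracle by Algorithm~\ref{alg:sketch} changes the law of its execution by at most $\delta$ in total variation. Up to powers of $\log(dmn/\delta)$, building the sketch costs $N$ operations and each call costs $d+s$.
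\end{lemma}

\begin{proof}
Fix $a$. Each $\inner{V_j^\top a}{C_j^r}$ is a Cauchy variable of scale $\norm{V_j^\top a}$, so $\inner{a}{y_S^r}$ is a Cauchy variable of scale $h_S(a)$. For a standard Cauchy variable $C$, the function $x\mapsto\Pr(|C|\le e^x)$ equals $1/2$ at $0$, and its derivative is $1/(\pi\cosh x)\ge1/5$ on $[-1,1]$. Call the sketch \emph{accurate at $a$} if
\[
e^{-1/\ell}h_S(a)\le\hat h_S(a)\le e^{1/\ell}h_S(a)\quad\text{for every node }S.
\]
Hoeffding's inequality and a union bound over at most $2m$ nodes show that this fails with probability at most $4m\exp(-2R/(25\ell^2))\le\delta/(2n)$.

Suppose that the sketch is accurate at $a$. Each branching probability is within a factor $e^{2/\ell}$ of its true value, so $\hat p_j\ge e^{-2}p_j$. Also $\hat h_{[m]}(a)$ is within a factor $e$ of $h(a)$. Hence the ratio in Step 2 is at most one. A trial therefore reaches and accepts $j$ with probability $\norm{V_j^\top a}/(e^3\hat h_{[m]}(a))$. These probabilities are proportional to $p_j$, and their sum is at least $e^{-4}$. So the call fails with probability at most $\delta/(2n)$, and on success $j$ has law $p$.

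The variable $\zeta$ has density $\frac12|\zeta|e^{-\zeta^2/2}$. Thus Step 3 draws from the Gaussian law reweighted by $|\inner{b}{\cdot}|$, as the oracle requires.

It remains to handle adaptivity. Fix the sketch, and couple the real execution with the ideal one call by call. If they agree so far and the next query is $a$, they separate with probability at most $\delta/(2n)$, unless the sketch is inaccurate at $a$. The law of the ideal queries does not depend on the sketch. Averaging over the sketch, each ideal query is inaccurate with probability at most $\delta/(2n)$. The total error is at most $\delta$.

For each $r$, the vectors $y_S^r$ on one level of the tree have at most $N$ nonzero entries in total. They are obtained by merging sorted lists. A trial takes $\cO(\ell R)$ inner products in $\R^d$ and one product with $V_j^\top$. This gives the stated costs.
\end{proof}

For the second cost, observe that the positions in Algorithm~\ref{alg:main} can be drawn in advance. This is the setting of matrix inversion with look-ahead \cite{SM,BNS}. Appendix~\ref{app:tech} contains a short proof of the version that we need.

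\begin{lemma}\label{lem:inverse}
Given an invertible $U$ and a list of at most $d$ positions, possibly with repetitions, the exchanges at these positions take $\cO(d^\omega)$ operations in addition to the oracle calls.
\end{lemma}

\begin{theorem}\label{thm:time}
Assume (A1) and (A2). In $\tO(N+d^\omega+ds)$ operations one can output a point of $K$ whose law is within $\epsilon$ of $\pi$ in total variation. For a zonotope the bound is $\tO(N+d^\omega)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:sketch}, taking $n=d+T$ and $\delta=\epsilon/2$. Theorem~\ref{thm:general} and Lemma~\ref{lem:sketch} bound the error by $\epsilon$. Split the exchanges into $\cO(\log(d/\epsilon))$ groups of at most $d$. By Lemmas~\ref{lem:sketch} and~\ref{lem:inverse}, Steps 1 and 2 cost $\tO(N+d^\omega+ds)$.

For Step 3, invert the final $U$ and put $k_j=\max\{k:V_j^\top a_k\ne0\}$. Almost surely $V_jg_j\in E_{k_j}\setminus E_{k_j-1}$. For a unit vector $b$ we have $\E[\sgn(\inner{b}{g_j})g_j]=\sqrt{2/\pi}\,b$. So \eqref{eq:ck} gives
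\[
X=\sum_{j=1}^m\tau_{k_j}\,V_j\,\frac{V_j^\top a_{k_j}}{\norm{V_j^\top a_{k_j}}}\in K.
\]
Once the $k_j$ are known, this costs $\tO(N)$. To find them, draw independent standard Gaussians $\gamma_1,\dots,\gamma_d$ and form $w_k=\sum_{i\ge k}\gamma_ia_i$ for all $k$, in $\cO(d^2)$ operations. Almost surely, $V_j^\top w_k\neq0$ holds exactly when $k\le k_j$. A binary search for each $j$ finds all the $k_j$ in $\cO(N\log d)$ operations.
\end{proof}

\section{Optimization oracle-based exchange sampling}\label{sec:lmo}

We now assume (A3) and take $\mu$ to have a unit mass at each $v_j$. The generators are unknown. However, as an objective moves along a generic line, its maximizer moves along edges of $K$, and each edge is twice a generator. If the line has direction $a$, the edge parallel to $v_j$ increases $\inner{a}{\cdot}$ by $2|\inner{a}{v_j}|$. These are the weights that the generator oracle needs, so a binary search selects an edge with the right law.

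Fix $\eta\in(0,1)$ and put $\rho=1+\eta^2\Delta/2$. Let $k_0$ be the least integer with $\rho^{k_0}>2^L/\eta$, and let $\mathcal G=\{\pm\rho^k:k\in\mathbb Z,\ |k|\le k_0\}$.

\begin{algorithm}[H]
\caption{Optimization oracle-based implementation of the generator oracle}\label{alg:lmo}
\begin{algorithmic}
\State 1. Draw a standard Gaussian $g\in\R^d$. For $z\in\mathcal G$, let $x(z)$ denote the oracle's answer to $g+za$.
\State 2. Draw $y$ uniformly between $\inner{a}{x(\min\mathcal G)}$ and $\inner{a}{x(\max\mathcal G)}$.
\State 3. By binary search, find consecutive $z<z'$ in $\mathcal G$ with $\inner{a}{x(z)}\le y<\inner{a}{x(z')}$. Return the unit vector in the direction of $x(z')-x(z)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lmo}
Let $a\ne0$, and suppose that each $\alpha_j=\inner{a}{\hat v_j}$ is zero or has magnitude in $[2^{-L},2^L]$. Then Algorithm~\ref{alg:lmo} makes $\cO(\log(2L/(\eta\Delta)))$ queries and simulates the generator oracle with total variation error at most $3m^2\eta$.
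\end{lemma}

\begin{proof}
The number of queries is $\cO(\log|\mathcal G|)$, and $k_0=\cO((L+\log(1/\eta))/(\eta^2\Delta))$.

Almost surely no $\inner{g+za}{v_j}$ vanishes for $z\in\mathcal G$. The maximizer is then unique and equals $x(z)=\sum_j\sgn(\inner{g+za}{v_j})\,v_j$. A term with $\alpha_j=0$ does not depend on $z$. Every other term changes sign once, at $z_j=-\inner{g}{\hat v_j}/\alpha_j$.

For these indices, $\alpha_jz_j$ is a standard Gaussian. For $i\neq j$, the difference $z_i-z_j$ is a centered Gaussian with standard deviation $\norm{\hat v_i/\alpha_i-\hat v_j/\alpha_j}\ge\Delta/|\alpha_j|$. A standard Gaussian has magnitude below $\eta$ with probability at most $\eta$, and above $1/\eta$ with probability at most $\eta$. So, outside an event of probability $3m^2\eta$,
\[
\eta\le|\alpha_jz_j|\le1/\eta\quad\text{and}\quad|z_i-z_j|\ge\eta\Delta/|\alpha_j|\ge\eta^2\Delta|z_j|\qquad\text{for all }j\text{ and all }i\neq j.
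\]
Fix such a $g$. Then $\rho^{-k_0}<|z_j|<\rho^{k_0}$, so $z_j$ lies in a cell of $\mathcal G$ of length at most $\eta^2\Delta|z_j|/2$. That cell contains no other $z_i$. Across it, $x$ changes by $\pm2v_j$ and $\inner{a}{x}$ increases by $2|\inner{a}{v_j}|$. Across a cell with no crossing, $x$ is constant. Since $y$ is uniform, the algorithm returns $\pm\hat v_j$ with probability $|\inner{a}{v_j}|/h(a)$.
\end{proof}

\begin{theorem}\label{thm:lmo}
Assume (A1) and (A3). One can output a point of $K$ whose law is within $\epsilon$ of $\pi$ in total variation, using
\[
\cO\Big(d\,\log\frac d\epsilon\,\log\frac{dmL}{\Delta\epsilon}\Big)
\]
queries to the optimization oracle.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:lmo} and $\eta=\epsilon/(6m^2(d+T))$. Until a simulation fails, each column of $U$ is a coordinate vector or some $\pm\hat v_j$. By Cramer's rule, $\inner{a_i}{\hat v_j}$ is a ratio of two determinants with columns of this kind. By (A3) and Hadamard's inequality, each determinant is zero or has magnitude in $[2^{-L},1]$. So Lemma~\ref{lem:lmo} applies to every call, and the simulation errors add up to at most $\epsilon/2$.

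Each lexicographic optimization in Remark~\ref{rem:lex} takes one ordinary query. Put $M=2^{2L+2}$ and $\theta=\sum_k\sigma_kM^ka_k$. Suppose that $\hat v_j\in E_k\setminus E_{k-1}$. The $k$-th term of $\inner{\theta}{\hat v_j}$ has magnitude at least $M^k2^{-L}$. The later terms vanish, and the earlier ones total at most $2^{L+1}M^{k-1}=M^k2^{-L}/2$ in magnitude. Hence $\inner{\theta}{\hat v_j}$ has the sign of $\sigma_k\inner{a_k}{\hat v_j}$, and the oracle returns $\sum_k\sigma_kc_k$.

The output is $0$ or a convex combination of oracle answers, so it lies in $K$. Theorem~\ref{thm:general} bounds the remaining error by $\epsilon/2$.
\end{proof}

The next theorem, proved in Appendix~\ref{app:lower}, gives a lower bound on a class where Theorem~\ref{thm:lmo} uses $\cO(d\log^2d)$ queries for constant $\epsilon$. Its hard instances are very thin, and we make no lower-bound claim for well-rounded zonotopes.

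\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large. Every randomized algorithm that makes at most $d-2$ optimization queries has total variation error greater than $1/2$ on some parallelotope satisfying (A1) and (A3) with $m=d$, $\Delta=1/2$ and $L=6d^2$.
\end{theorem}

\section{Volume computation}\label{sec:volume}

By \eqref{eq:vol}, the volume is the normalizing constant of the basis law up to a known factor. So estimating it does not require Step 3 of Algorithm~\ref{alg:main}, and the input need not be read again for each sample. We use thermodynamic integration, starting from a parallelotope supplied by Lemma~\ref{lem:sweep}.

\begin{theorem}\label{thm:volume}
Assume (A1) and (A2). With probability at least $3/4$, one can estimate $\vol(K)$ to relative error $\epsilon$ in $\tO(N+(d^{\omega+1}+d^2s)/\epsilon^2)$ operations.
\end{theorem}

\begin{proof}
\textbf{Step 1: a reference body.} Run Step 1 of Algorithm~\ref{alg:main} with simulation error $1/100$. With a fresh sketch, compute $r_k=e\,\hat h_{[m]}(b_k)$. With probability $99/100$, we have $h(b_k)\le r_k\le e^2h(b_k)$ for all $k$. Let $Q=\{x:|\inner{b_k}{x}|\le r_k\text{ for all }k\}$. Its volume is $2^d\prod_kr_k$, and one inversion gives its $d$ generators. By Lemma~\ref{lem:sweep} and Markov's inequality, with probability at least $0.97$,
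\[
K\subseteq Q\quad\text{and}\quad\vol(Q)\le\Gamma\,\vol(K),\qquad\text{where }\Gamma=100e^{2d}d!.
\]
We assume this event. It implies $Q\subseteq d\Gamma K$. To see this, choose coordinates in which $Q=[-1,1]^d$, and let $\norm{a}_\infty=1$. The slab $\{|\inner{a}{x}|\le h(a)\}$ contains $K$ and meets $Q$ in volume at most $2^dh(a)$. So $h(a)\ge1/\Gamma$, while the support function of $Q$ at $a$ is at most $d$.

\textbf{Step 2: the path.} Put $\eta=\epsilon/10$, $t_0=\log(\eta/d)$, $t_1=\log(d^2\Gamma/\eta)$ and $\Phi(t)=\log\vol(K+e^{-t}Q)$. The inclusions $K\subseteq Q\subseteq d\Gamma K$ give
\begin{equation}\label{eq:ends}
0\le\Phi(t_0)-\log\vol(e^{-t_0}Q)\le\eta,\qquad0\le\Phi(t_1)-\log\vol(K)\le\eta.
\end{equation}
Hence $d+\Phi(t_0)-\Phi(t_1)\le G$, where $G=d+1+d\log(d/\eta)+\log\Gamma=\tO(d)$.

Let $J$ count the columns that come from $Q$ under the basis law of $K+e^{-t}Q$. By \eqref{eq:vol}, $e^{\Phi(t)}=\sum_{k=0}^dw_ke^{-tk}$ with $w_k\ge0$, and $\Pr_t(J=k)\propto w_ke^{-tk}$. Therefore $\E_tJ=-\Phi'(t)\in[0,d]$ and $\Var_tJ=\Phi''(t)$.

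\textbf{Step 3: the estimator.} Let $\vartheta=\eta^2/(20G)$. Cut $[t_0,t_1]$ at the points where $1+t-t_0$ is an integer power of $1+\vartheta$. This gives $n_0=\tO(d/\epsilon^2)$ intervals $I_i$, and $|I_i|\le\vartheta(1+t-t_0)$ for $t\in I_i$. Independently for each $i$, draw $t$ uniformly from $I_i$ and draw $J_i$ at that value of $t$. The sum $Y=\sum_i|I_i|J_i$ has mean $\Phi(t_0)-\Phi(t_1)$.

Put $\delta_i=\int_{I_i}\Phi''$. The mean of $J$ varies by $\delta_i$ over $I_i$, so the law of total variance gives $\Var J_i\le\delta_i/|I_i|+\delta_i^2$. Integration by parts yields
\[
\sum_i|I_i|\delta_i\le\vartheta\int_{t_0}^{t_1}(1+t-t_0)\Phi''(t)\,\D t\le\vartheta\big(d+\Phi(t_0)-\Phi(t_1)\big)\le\frac{\eta^2}{20}.
\]
Thus $\Var Y\le\eta^2/20+(\eta^2/20)^2\le\eta^2/10$. By Chebyshev's inequality, $|Y-\E Y|\le\eta$ with probability at least $0.9$. In that case \eqref{eq:ends} shows that $e^{-Y}\vol(e^{-t_0}Q)$ is within a factor $e^{3\eta}\le1+\epsilon$ of $\vol(K)$.

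\textbf{Step 4: the cost.} Draw each $J_i$ by Steps 1 and 2 of Algorithm~\ref{alg:main} with error $1/(100n_0)$. All these runs share one new sketch, with total simulation error $1/100$. Its root has the summands of $K$ below one child and those of $Q$ below the other. The factor $e^{-t}$ multiplies the vectors stored on the second side. It is applied at query time, and the root vectors are formed from those of the two children. The proof of Lemma~\ref{lem:sketch} applies unchanged with the pair $(t,a)$ as the query.

The sketch costs $\tO(N+d^2)$, and each of the $n_0$ runs costs $\tO(d^\omega+ds)$. The total failure probability is at most $0.03+0.1+0.02<1/4$.
\end{proof}

\section{Concluding remarks}

On a zonotope, one uniform sample costs, up to logarithms, as much as reading the input and inverting one matrix. It can also be obtained from nearly linearly many linear optimizations, under (A3). In both cases the Brunn--Minkowski inequality controls the mixing, and no isoperimetric constant appears.

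Several questions remain. First, we do not know whether $\tO(d)$ optimization queries suffice for every convex body, or even for every zonoid. Algorithm~\ref{alg:lmo} isolates single edges, and on a smooth zonoid it would return an average of generators. Second, our method is specific to the uniform law. It does not implement the restricted Gaussian oracle of \cite{LST,DL} on a zonotope, and a comparably fast implementation would open the way to other targets. Finally, our algorithms use exact zero tests and inversions. We have not analyzed their bit complexity or numerical stability.

\appendix
\begin{center}
\Large\bf Appendices
\end{center}

Appendix~\ref{app:tech} proves Lemmas~\ref{lem:contract} and~\ref{lem:inverse}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\section{Technical results and proofs}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix $0\le k\le d-2$ and linearly independent $u_1,\dots,u_k$. Let $P$ be the orthogonal projection onto the orthogonal complement of their span, which has dimension $p=d-k$. Under $\beta$, the conditional law of the other columns $w_1,\dots,w_p$ is
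\[
\beta'(\D w)\propto|\det(Pw_1,\dots,Pw_p)|\,\mu^{\otimes p}(\D w).
\]
For a bounded measurable $f\ge0$, put $Z_f=P(Z(f\mu))$. Formula \eqref{eq:vol} in dimension $p$ gives
\[
\frac{\vol_p(Z_f)}{\vol_p(Z_1)}=\E_{\beta'}\prod_{i=1}^pf(w_i).
\]
For $t\ge0$ we have $Z_{1+tf}=Z_1+tZ_f$. The Brunn--Minkowski inequality states that $\vol_p^{1/p}$ is superadditive under Minkowski addition, so
\[
\Big(\E_{\beta'}\prod_i(1+tf(w_i))\Big)^{1/p}\ge1+t\Big(\E_{\beta'}\prod_if(w_i)\Big)^{1/p}.
\]
The two sides agree at $t=0$. Comparing their derivatives there gives
\begin{equation}\label{eq:mink}
\E_{\beta'}\prod_if(w_i)\le\big(\E_{\beta'}f(w_1)\big)^p.
\end{equation}

Let $\xi$ be an exchangeable law on $p$ columns, and let the subscript $1$ denote a first marginal. For bounded $\psi$, the variational formula for $\KL$ and \eqref{eq:mink} with $f=e^\psi$ give
\[
p\,\E_{\xi_1}\psi=\E_\xi\sum_i\psi(w_i)\le\KL(\xi\|\beta')+p\log\E_{\beta'_1}e^\psi.
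\]
Taking the supremum over $\psi$ yields $p\,\KL(\xi_1\|\beta'_1)\le\KL(\xi\|\beta')$.

Let $D_k$ be the divergence between the laws of the first $k$ columns under $\nu$ and $\beta$, with $D_0=0$. The conditional law of the last $d-k$ columns under $\nu$ is exchangeable. Apply the last inequality to it and average. By the chain rule, $(d-k)(D_{k+1}-D_k)\le D_d-D_k$, that is,
\[
D_d-D_{k+1}\ge\frac{d-k-1}{d-k}\,(D_d-D_k).
\]
Iterating over $k=0,\dots,d-2$ gives $D_{d-1}\le(1-1/d)D_d$.

By the chain rule and exchangeability, an exchange at any fixed position leaves divergence exactly $D_{d-1}$. The law $\nu'$ is the average of these $d$ laws. It is exchangeable, and the claim follows from the convexity of $\KL$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
Invert $U$ once. We describe a recursive procedure for a list of $n\le d$ consecutive exchanges. It receives the rows of the current inverse at the positions in the list. It returns the columns at those positions after the exchanges. For $n=1$, it makes one oracle call.

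For $n>1$, split the list into two halves, and let $S$ be the set of positions in the first half. Let $A$ be the matrix with rows $a_i$, $i\in S$. Recurse on the first half, and let $W$ be the matrix of columns returned. The new basis $U'$ differs from $U$ only at the positions in $S$. So $\det U'=\det U\cdot\det(AW)$, and $AW$ is invertible. The rows of the new inverse are
\[
A'=(AW)^{-1}A\quad\text{at the positions in }S,\qquad (a_i')^\top=a_i^\top-a_i^\top WA'\quad\text{for }i\notin S.
\]
One checks this by multiplying by $W$ and by the unchanged columns. Compute the rows needed for the second half and recurse on it.

The work outside the recursive calls is one inversion of size at most $n$, and a constant number of products in which one dimension is $d$ and the other two are at most $n$. It costs $\cO(dn^{\omega-1})$. Level $l$ of the recursion thus costs $\cO(2^l\,d\,(d/2^l)^{\omega-1})$. Since $\omega>2$, the sum over the levels is $\cO(d^\omega)$.
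\end{proof}

\section{Supplementary material for Section~\ref{sec:lmo}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $O$ be a Haar-distributed orthogonal matrix, let $\delta=2^{-4d^2}$, and put
\[
K_O=O\big([-1,1]^{d-1}\times\{0\}\big)+\delta[-e_d,e_d].
\]
This is almost surely a full-dimensional parallelotope. We show that the algorithm cannot locate the hyperplane near which $K_O$ lies, so its output must either miss $K_O$ or stay close to the span of its answers.

\textbf{Step 1: (A3) holds with probability $1-o(1)$.} The directions are $Oe_1,\dots,Oe_{d-1},e_d$. The first $d-1$ are orthogonal. With probability $1-o(1)$, each has inner product at most $1/2$ in magnitude with $e_d$. This gives $\Delta=1/2$.

Up to sign, each minor of the direction matrix is $0$, $1$ or a minor of $O$. The magnitude of a $k\times k$ minor of $O$ is distributed as $|\det G_k|/\sqrt{\det(G^\top G)}$, where $G$ is a $d\times k$ standard Gaussian matrix and $G_k$ is its top square block. By Gram--Schmidt, the numerator and the denominator are each a product of $k$ chi variables with at most $d$ degrees of freedom. Such a variable is below $8^{-d}$ with probability at most $8^{-d}$, and above $8^d$ with probability at most $8^{-d}$. There are at most $4^d$ minors. So all of them are at least $2^{-6d^2}$ in magnitude, except with probability $2d\,2^{-d}$.

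\textbf{Step 2: a test set.} Break ties by $\sgn(0)=1$. The answer to a query $\theta$ is then $Ow+\delta\sgn(\theta_d)e_d$ for some $w\in\{\pm1\}^{d-1}\times\{0\}$. For a sequence $\mathbf w=(w_1,\dots,w_{d-2})$ of such vectors, let $F_{\mathbf w}$ be their span. There are at most $2^{d^2}$ sequences. Let $A_O$ be the set of points of $K_O$ whose distance from every subspace $OF_{\mathbf w}$ exceeds $\sqrt\delta$.

A uniform point of $K_O$ is within $\delta$ of $Ot$, where $t$ is uniform on $[-1,1]^{d-1}\times\{0\}$. For each $\mathbf w$, choose a unit vector $z$ orthogonal to both $F_{\mathbf w}$ and $e_d$. One of its coordinates has magnitude at least $d^{-1/2}$, so $\Pr(|\inner{z}{t}|\le2\sqrt\delta)\le2\sqrt{d\delta}$. Therefore the uniform measure of $A_O$ is at least $1-2^{d^2+1}\sqrt{d\delta}=1-o(1)$.

\textbf{Step 3: the algorithm misses the test set.} Fix $\mathbf w$. Consider the run in which the $i$-th query $\theta$ is answered by $Ow_i+\delta\sgn(\theta_d)e_d$, whether or not this answer is correct. Let $x_{\mathbf w}$ be its output, or $0$ if it has none. Then $x_{\mathbf w}$ depends only on the random seed and on the restriction of $O$ to $F_{\mathbf w}$. Since $e_d\perp F_{\mathbf w}$, given these data the vector $Oe_d$ is uniform on the unit sphere of $(OF_{\mathbf w})^\perp$. That space has dimension at least two.

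Suppose that $x_{\mathbf w}\in A_O$. Then its component in $(OF_{\mathbf w})^\perp$ has length greater than $\sqrt\delta$, while $|\inner{Oe_d}{x_{\mathbf w}}|\le\delta$. So a fixed coordinate of a uniform unit vector has magnitude at most $\sqrt\delta$. This has probability $\cO(\sqrt{d\delta})$.

The true output equals $x_{\mathbf w}$ for some $\mathbf w$. By a union bound, it lies in $A_O$ with probability $\cO(2^{d^2}\sqrt{d\delta})=o(1)$. Together with Step 2, this shows that the total variation error, averaged over $O$, is $1-o(1)$. By Step 1, it exceeds $1/2$ for some $O$ that satisfies (A3).
\end{proof}

\end{document}
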